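\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gS}{\mathcal{S}}
\newcommand{\gC}{\mathcal{C}}
\newcommand{\gB}{\mathcal{B}}
\newcommand{\Alg}{\mathsf{A}}
\newcommand{\kl}[2]{D_{\mathrm{KL}}(#1\,\|\,#2)}
\newcommand{\ip}[2]{\langle #1,#2\rangle_\rho}
\newcommand{\Cost}{\mathrm{Cost}}
\newcommand{\Ideal}{\mathrm{Ideal}}
\newcommand{\Hub}{\mathrm{Hub}}
\newcommand{\Ron}{R^{\mathrm{online}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{The Information Geometry of Adapting\\from Finitely Many Reward Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

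\begin{document}
\maketitle

\begin{abstract}
Where should a reinforcement learning (RL) agent start if it will have to learn its task from a limited number of noisy rewards? Eysenbach, Salakhutdinov and Levine proved that mutual information skill learning gives the minimax initialization for an idealized adaptation step, which is handed the exact reward function. We remove that idealization. For every finite MDP and every initialization, we determine the minimax regret of adapting from $T$ noisy labels, over all adaptation procedures, up to a factor $O(\log T)$ that does not depend on the MDP. The answer is a reward-free mutual information objective, and the earlier theorem is a limiting case of ours. We also give an explicit initialization, the center of the state marginal polytope in a Huber divergence, which competes with every online RL algorithm. With $2N^2$ labels it attains, up to a universal constant, the best worst-case regret that an online algorithm can attain with $N$. The square is necessary, and the logarithm is necessary for our objective up to a factor $\log\log T$. The usual mutual information initialization has neither guarantee.
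\end{abstract}

\section{Introduction}

Unsupervised pretraining lets an RL agent study its environment before any task is specified. A common approach is to learn skills $z$ that maximize their mutual information $I(s;z)$ with the visited state \citep{gregor,diayn}. \citet{esl} gave this approach, called mutual information skill learning (MISL), an optimality guarantee. They charge the agent its regret plus the KL divergence between its final and initial state distributions, and they prove that the average state distribution of the skills minimizes the worst-case charge.

The adaptation step in that theorem sees the whole reward function. Its authors offer the KL term as a stand-in for the limits of learning from noisy samples, point out that data collection is not modeled, and ask for initializations suited to more realistic adaptation. Two questions therefore remain. Which initialization is best when the reward has to be learned from samples? And can any single initialization compete with an agent that explores as it learns?

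In this paper we answer both questions, up to factors that do not depend on the environment. We let the agent observe noisy rewards at $T$ states drawn from its initialization and process them in any way. We show that the minimax regret is governed by a mutual information between the skill and noisy readings of its density ratio. This holds for every initialization and every $T$, including $T$ far below the number of states. We then show that changing the divergence in the facility location problem behind MISL gives an initialization that competes with all online algorithms. Some change is unavoidable: the MISL initialization can have constant regret when regret $3/\sqrt T$ is achievable.

The key to our lower bounds is to run a good adaptation procedure on a random reward and then replace that reward by its posterior mean. The optimal return barely drops. If the reward was below the noise level, however, its mean square shrinks by a constant factor. After $O(\log T)$ repetitions the reward cannot be detected, so its optimal return must have been small from the start.

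\section{Prior Work}

Later analyses of skill learning also treat adaptation without sampling noise. \citet{yang} measure the cost of adapting from the nearest skill and propose Wasserstein objectives. \citet{ji} extend the facility location picture to empowerment. They relate it to the optimal return under random rewards and show that information and reward geometries can disagree. Coverage objectives such as those of \citet{amortila} give sufficient conditions for downstream learning. Our aim is a two-sided bound for each initialization in each MDP.

Several statistical results are closer to our setting. \citet{ma} determine, up to constants, the minimax error of evaluating \emph{one} target policy with bounded rewards. Their trade-off between an $\ell_1$ term and a $\chi^2$ term reappears in our Huber divergence, but we must choose among all policies. \citet{hu} characterize the sample complexity of estimating a bounded family of linear statistics, up to factors polynomial in the inverse accuracy. For linear bandits with unconstrained parameters, fixed designs are governed by a Gaussian width \citep{katz,maiti}, and \citet{maiti} study how much adaptive sampling can gain. That width does not use the boundedness of rewards and can diverge when some state is rarely visited. \citet{eldowa} bound cumulative regret by capacities of the policy set, with nearly matching lower bounds for particular families. To our knowledge, none of the earlier results determines the regret within a logarithm for all policy sets, initializations and sample sizes.

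Our mutual information formula borrows from recent information-theoretic work on suprema of random processes \citep{liu,zadik,liuzadik}. The use of Cauchy noise to capture a sum of an $\ell_1$ part and a Gaussian part is due to \citet{liuzadik}, in their proof of the theorem of \citet{bl}. We reuse an area inequality of \citet{zadik}, and we chain with truncation in the manner of \citet{ossiander}. Our contribution is to connect such quantities to minimax regret, in both directions.

\section{Preliminaries}

We consider an MDP with finitely many states $\gS$ and actions, known dynamics, and discount $\gamma\in[0,1)$. A \emph{skill} $z$ is a deterministic stationary policy, and $q_z$ is its normalized discounted state distribution. The state distributions of all policies, including randomized and history-dependent ones, form the polytope $\gC=\operatorname{conv}\{q_z\}$ \citep{puterman}. We discard states that have probability zero throughout $\gC$, so $\gC$ contains a point of full support. An \emph{initialization} is a point $\rho\in\gC$.

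Rewards lie in the cube $\gB=[-1,1]^{\gS}$, and the optimal return is $h(r)=\max_z q_z\cdot r$. We write $\ip ab=\E_\rho[ab]$ and $\|a\|_\rho^2=\ip aa$. If $\rho$ has full support, $f_z=q_z/\rho$ is the density ratio of skill $z$, so that $q_z\cdot r=\ip{f_z}r$. Logarithms are natural unless marked otherwise.

For $\beta\ge0$, the idealized adaptation cost is
\[
\Ideal_\beta(\rho)=\max_{r\in\gB}\ \min_{q\in\gC}\ \big[h(r)-q\cdot r+\beta\,\kl q\rho\big].
\]
Dividing by $\beta$ gives the worst-case objective of \citet{esl} for rewards bounded by $1/\beta$. Their Theorem~4.1 concerns the limit $\beta\to0$. It says that the minimum over $\rho$ equals $\max_{p(z)}I(s;z)$ and is attained at the average state distribution $\rho_{\mathrm{MI}}$ of the maximizing skills.

\subsection{Adaptation from Reward Labels}

A \emph{label} at state $s$ is an independent $y\in\{-1,1\}$ with mean $r(s)$. This is the worst case among labels in $[-1,1]$, since any such label can be randomly rounded. The agent receives a dataset $D=(s_i,y_i)_{i\le T}$ with $s_i$ drawn independently from $\rho$. An \emph{adaptation procedure} is any map $\Alg$ from datasets to $\gC$. We study
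\begin{equation}\label{eq:cost}
\Cost_{T,\beta}(\rho)=\inf_{\Alg}\ \sup_{r\in\gB}\ \E\big[\underbrace{h(r)-\Alg(D)\cdot r}_{\text{regret}}+\beta\,\kl{\Alg(D)}\rho\big].
\end{equation}
Randomizing $\Alg$ does not help, by convexity. The main case is the minimax regret $R_T(\rho)=\Cost_{T,0}(\rho)$, which has no KL term.

We also consider \emph{online agents}. Such an agent runs $n$ episodes, each of which ends with probability $1-\gamma$ after every step. It receives a label at every visited state, chooses its actions using everything seen so far, and finally outputs a point of $\gC$. The expected number of labels is $N=n/(1-\gamma)$. Let $\Ron_n$ be the minimax expected regret of the output. The last state of an episode is a draw from the state distribution of the policy, so $\Ron_n\le R_n(\rho)$ for every $\rho\in\gC$.

\section{Overview of Main Results}

MISL asks how well a skill can be recognized from a state that it visits. Our objective asks how well it can be recognized from data shaped like the downstream data. Draw $z\sim p(z)$, treat $f_z$ as a pseudo-reward, and observe it with noise at $T$ states from the initialization:
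\[
O_u=\big(s_i,\ f_z(s_i)+u\,\xi_i\big)_{i\le T},\qquad s_i\sim\rho,\quad \xi_i\text{ standard Cauchy},
\]
with all draws independent. Integrating over the noise level $u$ gives a reward-free objective,
\begin{equation}\label{eq:J}
J_T(\rho)=\frac1T\ \sup_{p(z)}\int_0^\infty I(z;O_u)\,du .
\end{equation}

\begin{theorem}\label{thm:main}
For every finite MDP, every initialization $\rho$ of full support, every integer $T\ge1$ and every $\beta\ge0$,
\[
\max\left\{\Ideal_\beta(\rho),\ \frac{J_T(\rho)}{22\,(18+\log_2T)}\right\}
\ \le\ \Cost_{T,\beta}(\rho)\ \le\ \Ideal_\beta(\rho)+1800\,J_T(\rho).
\]
Moreover, for every $L>1$ and every integer $T'\ge2LT$,
\[
J_{T'}(\rho)\le 11\Big(18+\frac{\log T}{\log L}\Big)R_T(\rho).
\]
\end{theorem}

\begin{table}[t]
\centering\small
\caption{Quantities attached to an initialization $\rho$.}
\begin{tabular}{ll}\toprule
$\Ideal_\beta(\rho)$ & Worst-case cost when the reward is revealed exactly. It vanishes for $\beta=0$.\\
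$\Cost_{T,\beta}(\rho)$ & Minimax cost when the reward is learned from $T$ labels.\\
$R_T(\rho)$ & Minimax regret from $T$ labels, with no KL term.\\
$J_T(\rho)$ & The mutual information objective of Eq.~\ref{eq:J}.\\
$\Phi_T(\rho)$ & Largest optimal return of a reward below the noise level (Definition~\ref{def:faint}).\\\bottomrule
\end{tabular}
\end{table}

Thus minimizing $\Ideal_\beta+J_T$, even up to a constant factor, gives an initialization whose cost is within $O(\log 2T)$ of that of every other full-support initialization. For plain regret it is enough to minimize $J_T$. The last inequality trades the logarithm for samples: with $L=T^\eta$ the factor is $O(1+1/\eta)$. No constant depends on the number of states, the number of skills, the discount or the density ratios.

Theorem~\ref{thm:main} contains the theorem of \citet{esl} as a limit. As $T\to\infty$ we have $J_T(\rho)\to0$, so the two bounds meet at $\Ideal_\beta(\rho)$. Dividing by $\beta$ and letting $\beta\to0$ gives $\max_z\kl{q_z}\rho$, whose minimum is $\max_{p(z)}I(s;z)$. Appendix~\ref{app:limit} has the details.

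Our second result keeps this facility location form and changes only the divergence. For $\kappa\ge0$ define the \emph{Huber divergence}
\begin{equation}\label{eq:huber}
\Hub_\kappa(q\,\|\,\rho)=\max_{r\in\gB}\big[(q-\rho)\cdot r-\kappa\|r\|_\rho^2\big].
\end{equation}
For $\kappa>0$ and $\rho$ of full support, it equals $\E_\rho[\psi_\kappa(q/\rho-1)]$, where $\psi_\kappa(x)=x^2/(4\kappa)$ for $|x|\le2\kappa$ and $\psi_\kappa(x)=|x|-\kappa$ otherwise.

\begin{theorem}\label{thm:online}
Fix a finite MDP and $n\ge1$, and put $N=n/(1-\gamma)$. Let $(\rho^\dagger,\kappa^\dagger)$ solve
\begin{equation}\label{eq:center}
\min_{\rho\in\gC,\ \kappa\ge0}\ \Big[\frac\kappa N+\max_z\Hub_\kappa(q_z\,\|\,\rho)\Big].
\end{equation}
Then $R_T(\rho^\dagger)\le71\,\Ron_n$ for every $T\ge2N^2$. Moreover, with infima over initializations of full support,
\[
\tfrac1{275}\inf_\rho J_{\lceil4N^2\rceil}(\rho)\ \le\ \Ron_n\ \le\ 1800\inf_\rho J_n(\rho).
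\]
\end{theorem}

Three examples show that MISL has neither guarantee and that the losses in both theorems are essentially necessary.

\begin{proposition}\label{prop:examples}
Let $\gamma=1/2$.
\begin{enumerate}
\item[(a)] For every $T$ there is an MDP in which $R_T(\rho_{\mathrm{MI}})\ge1/5$, while another initialization has $R_t(\rho)\le3/\sqrt t$ for all $t\le T$.
\item[(b)] There are MDPs indexed by $k\to\infty$ in which $\Ron_n\to0$ with $n=O(k\log^7k)$, while $R_T(\rho)\ge1/4$ for every $\rho$ and every $T\le k^2/2$.
\item[(c)] There is a constant $c>0$ such that, for infinitely many $T$, some MDP and some initialization satisfy $J_T(\rho)\ge c\,\frac{\log T}{\log\log T}\,R_T(\rho)>0$.
\end{enumerate}
\end{proposition}

By (b), the budget $2N^2$ in Theorem~\ref{thm:online} cannot be lowered to $O(N^{2-\delta})$ for any $\delta>0$, whichever initialization is used. The examples are constructed in Appendices~\ref{app:misl}--\ref{app:log}.

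\section{Adaptation as Geometry on the Reward Cube}

We first relate regret to a geometric quantity. In this section $\rho$ need not have full support unless $\beta>0$.

\subsection{Which Rewards Lie Below the Noise?}

An empirical estimate of $\ip ar$ from $T$ labels has variance at most $\|a\|_\rho^2/T$. We single out random rewards whose own fluctuations are no larger than this in any direction.

\begin{definition}[Faint rewards]\label{def:faint}
For real $T>0$, a random reward $X\in\gB$ is \emph{$T$-faint} if $\E X=0$ and
\[
\E\exp\ip aX\le\exp\big(\|a\|_\rho^2/(2T)\big)\qquad\text{for all }a\in\R^{\gS}.
\]
Let $\Phi_T(\rho)$ be the supremum of $\E\,h(X)$ over $T$-faint rewards.
\end{definition}

The coordinates of $X$ may be arbitrarily dependent. Part (b) of the next lemma is a standard use of the Donsker--Varadhan inequality; compare \citet{russozou}.

\begin{lemma}\label{lem:faint}
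(a) $\Phi_T(\rho)\le2\Phi_{4T}(\rho)$. If $T'\rho'\ge T\rho$ pointwise, then $\Phi_{T'}(\rho')\le\Phi_T(\rho)$.

(b) If $X$ is $T$-faint and $U$ is any random variable, then $X'=\E[X\mid U]$ is $T$-faint and
\[
\E\|X'\|_\rho^2\le 2I(X;U)/T .
\]
\end{lemma}
\begin{proof}
(a) If $X$ is $T$-faint, then $X/2$ is $4T$-faint. If $X$ is $T'$-faint for $\rho'$, testing it against $a\rho/\rho'$ (with $0/0=0$) shows that it is $T$-faint for $\rho$.

(b) Faintness of $X'$ follows from Jensen's inequality. Given $U$, apply the Donsker--Varadhan inequality to $x\mapsto\ip{TX'}x$. This gives $\kl{P_{X\mid U}}{P_X}\ge T\|X'\|_\rho^2-\frac T2\|X'\|_\rho^2$. Now average over $U$.
\end{proof}

\subsection{How Small Can the Regret Be Made?}

The difference between the true reward and a posterior sample is always faint, up to a constant. This gives the upper bound, through the posterior sampling argument of \citet{rvr}.

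\begin{lemma}\label{lem:upper}
$\Cost_{T,\beta}(\rho)\le\Ideal_\beta(\rho)+\sqrt8\,\Phi_T(\rho)$.
\end{lemma}
\begin{proof}
There are finitely many datasets, so the procedures form a compact convex set, on which the expected cost is convex and continuous. By the minimax theorem (Appendix~\ref{app:tools}), it suffices to bound the Bayes cost for each finitely supported prior on $r$.

Let $q(r)$ attain the inner minimum in $\Ideal_\beta$. Draw $r'$ from the posterior given $D$ and output $q(r')$. The pairs $(r,D)$ and $(r',D)$ have the same law, so the expected cost is
\[
\E\big[h(r')-q(r')\cdot r'+\beta\,\kl{q(r')}\rho\big]+\E\big[q(r')\cdot(r'-r)\big]\le\Ideal_\beta(\rho)+\E\,h(r'-r).
\]
It remains to show that $(r'-r)/\sqrt8$ is $T$-faint. It is centered and lies in $\gB$. Split a test vector as $a=a_1+a_2$, where $a_1=a\,\mathbf 1\{|a|\le T/2\}$. The large part satisfies
\[
|\ip{a_2}{r'-r}|\le2\,\E_\rho|a_2|\le4\|a_2\|_\rho^2/T .
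\]
For the small part, let $W=\frac1T\sum_ia_1(s_i)y_i$, which has mean $\ip{a_1}r$ given $r$. The summands of $2W$ are independent given $r$ and bounded by $1$. Since $e^w\le1+w+w^2$ for $|w|\le1$,
\[
\E\exp\big(\pm2(W-\ip{a_1}r)\big)\le\exp\big(4\|a_1\|_\rho^2/T\big).
\]
The same holds with $r'$ in place of $r$. Write $\ip{a_1}{r'-r}=(W-\ip{a_1}r)-(W-\ip{a_1}{r'})$ and apply the Cauchy--Schwarz inequality. Combining the two parts gives $\E\exp\ip a{r'-r}\le\exp(4\|a\|_\rho^2/T)$, as required.
\end{proof}

\subsection{How Much Regret Is Unavoidable?}

We start with rewards that are too small to detect, treating adaptation procedures and online agents together. Let $P_r$ be the law of the agent's full history, including its output, under reward $r$. Write the expected number of labels at $s$ under $P_0$ as $N\mu(s)$. For an adaptation procedure, $(N,\mu)=(T,\rho)$. For an online agent, $N=n/(1-\gamma)$ and $\mu\in\gC$, because each episode follows some history-dependent policy. The chain rule gives
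\begin{equation}\label{eq:kl}
\kl{P_0}{P_r}=-\frac N2\,\E_\mu\log(1-r^2),\qquad
\kl{P_r}{P_0}\le\begin{cases}T\|r\|_\rho^2&\text{for an adaptation procedure,}\\ N&\text{for an online agent.}\end{cases}
\end{equation}
In the second bound, a label at $s$ contributes at most $r(s)^2\le1$. For online agents one first conditions on the episode lengths, whose law does not depend on $r$.

\begin{lemma}\label{lem:two}
If the agent has expected regret at most $\varepsilon$ for every reward in $\gB$, then
\[
h(r)+h(-r)\le12\,\varepsilon\max\{1,\sqrt N\|r\|_\mu\}\qquad\text{for all }r\in\gB .
\]
\end{lemma}
\begin{proof}
Put $\omega=h(r)+h(-r)$. Suppose first that $\|r\|_\infty\le1/2$ and $N\|r\|_\mu^2\le1/4$. Then $\kl{P_0}{P_{\pm r}}\le1/6$, so by Pinsker's inequality $P_0$ and $P_{\pm r}$ are within $1/3$ in total variation. The regrets of any output for $r$ and for $-r$ are nonnegative and add up to $\omega$. Each therefore has expectation at most $\varepsilon+\omega/3$ under $P_0$. Adding gives $\omega\le6\varepsilon$. For general $r$, apply this to $r/(2\max\{1,\sqrt N\|r\|_\mu\})$.
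\end{proof}

A faint reward is small in each fixed direction, but $\|X\|_\rho$ can be far larger than $1/\sqrt T$. The next lemma uses the adaptation procedure itself to shrink it.

\begin{lemma}\label{lem:lower}
If $L>1$ and $T'\ge2LT$, then $\Phi_{T'}(\rho)\le\big(18+\frac{\log T}{\log L}\big)R_T(\rho)$.
\end{lemma}
\begin{proof}
Let $\Alg$ have worst-case expected regret $\varepsilon$, and let $X_0$ be $T'$-faint. Given $X_j$, draw a fresh dataset $D_j$ of $T$ labels from the reward $X_j$, and set
\[
X_{j+1}=\E[X_j\mid D_j].
\]
Every $X_j$ is $T'$-faint by Lemma~\ref{lem:faint}(b). One step loses at most $\varepsilon$ in optimal return:
\[
\E\,h(X_{j+1})\ge\E[\Alg(D_j)\cdot X_{j+1}]=\E[\Alg(D_j)\cdot X_j]\ge\E\,h(X_j)-\varepsilon .
\]
By Eq.~\ref{eq:kl}, $I(X_j;D_j)\le\E\,\kl{P_{X_j}}{P_0}\le T\,\E\|X_j\|_\rho^2$. Lemma~\ref{lem:faint}(b) then gives
\[
\E\|X_{j+1}\|_\rho^2\le\frac{2T}{T'}\,\E\|X_j\|_\rho^2\le\frac1L\,\E\|X_j\|_\rho^2 .
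\]
Since $\|X_0\|_\rho\le1$, after $k=\lceil\log T/\log L\rceil$ steps we have $T\,\E\|X_k\|_\rho^2\le1$. Also $\E\,h(-X_k)\ge h(0)=0$ by Jensen's inequality. Lemma~\ref{lem:two} now gives
\[
\E\,h(X_k)\le12\,\varepsilon\sqrt{1+T\,\E\|X_k\|_\rho^2}\le17\varepsilon .
\]
Hence $\E\,h(X_0)\le(k+17)\varepsilon$.
\end{proof}

\section{The Geometry of Good Initializations}

We now pass from faint rewards to objectives defined by the skills, and prove the two theorems.

\subsection{Why Does a Mutual Information Appear?}

\begin{lemma}\label{lem:info}
For $\rho$ of full support and every integer $T\ge1$, \ $\frac1{620}\Phi_T(\rho)\le J_T(\rho)\le11\,\Phi_T(\rho)$.
\end{lemma}

The proof is in Appendix~\ref{app:info}. The intuition is that a faint reward obeys two constraints. It is bounded, which is dual to an $L_1(\rho)$ norm on density ratios, and it is sub-Gaussian, which is dual to a Gaussian width. The Cauchy channel responds to both. A shift of $x$ contributes $\log(1+x^2/(4u^2))$ nats of divergence. This is quadratic for small shifts, as with Gaussian noise, and its integral over $u$ is proportional to $|x|$.

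\subsection{A Near-Optimal Initialization for a Given Label Budget}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemmas~\ref{lem:upper} and~\ref{lem:info} give the upper bound, since $620\sqrt8<1800$. No procedure does better than one that knows $r$, so $\Cost_{T,\beta}\ge\Ideal_\beta$. The KL term is nonnegative, so $\Cost_{T,\beta}\ge R_T$. Lemma~\ref{lem:info}, Lemma~\ref{lem:faint}(a) and Lemma~\ref{lem:lower} with $L=2$ give
\[
J_T\le11\,\Phi_T\le22\,\Phi_{4T}\le22\,(18+\log_2T)\,R_T .
\]
The last claim follows from $J_{T'}\le11\,\Phi_{T'}$ and Lemma~\ref{lem:lower}.
\end{proof}

\subsection{How Much Better Is Online Exploration?}

However an online agent explores, it gathers at most $N$ nats about the reward. One shrinking step is therefore enough to make a $2N^2$-faint reward undetectable.

\begin{proof}[Proof of Theorem~\ref{thm:online}]
The objective in Eq.~\ref{eq:center} is continuous and at least $\kappa/N$, so its minimum $\Gamma$ is attained. Take an online agent with worst-case expected regret $\varepsilon$, and let $\mu\in\gC$ be as in Eq.~\ref{eq:kl}. By Lemma~\ref{lem:two}, for every skill $z$ and every $r\in\gB$,
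\[
(q_z-\mu)\cdot r\le h(r)+h(-r)\le12\varepsilon+12\varepsilon N\|r\|_\mu^2 .
\]
Substituting $(\rho,\kappa)=(\mu,12\varepsilon N)$ in Eq.~\ref{eq:center} shows that $\Gamma\le24\varepsilon$.

Let $X$ be $2N^2$-faint for $\rho^\dagger$. Run the agent on the reward $X$, let $U$ be its history, and put $X'=\E[X\mid U]$. As in Lemma~\ref{lem:lower}, $\E\,h(X)\le\varepsilon+\E\,h(X')$. By Eq.~\ref{eq:kl}, $I(X;U)\le N$, so Lemma~\ref{lem:faint}(b) gives $\E\|X'\|_{\rho^\dagger}^2\le1/N$. By Eq.~\ref{eq:huber},
\[
h(X')\le\rho^\dagger\cdot X'+\kappa^\dagger\|X'\|_{\rho^\dagger}^2+\max_z\Hub_{\kappa^\dagger}(q_z\,\|\,\rho^\dagger).
\]
Since $\E X'=0$, we get $\E\,h(X')\le\Gamma$. Taking the supremum over $X$ and the infimum over agents gives
\[
\Phi_{2N^2}(\rho^\dagger)\le25\,\Ron_n .
\]
The first claim follows from Lemmas~\ref{lem:faint}(a) and~\ref{lem:upper}, since $25\sqrt8<71$.

Now let $\rho$ be the midpoint of $\rho^\dagger$ and a full-support point of $\gC$. Then $\lceil4N^2\rceil\rho\ge2N^2\rho^\dagger$, so Lemmas~\ref{lem:faint}(a) and~\ref{lem:info} give $J_{\lceil4N^2\rceil}(\rho)\le275\,\Ron_n$. The remaining inequality follows from $\Ron_n\le R_n(\rho)$, valid for all $\rho\in\gC$, and Theorem~\ref{thm:main}.
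\end{proof}

\paragraph{Relationship with skill learning.}
For fixed $\kappa$, Eq.~\ref{eq:huber} is a maximum of affine functions of $\rho$, so finding the center is a convex problem. By the minimax theorem its value is $\max_{p(z)}\min_{\rho\in\gC}\E_{p(z)}\Hub_\kappa(q_z\,\|\,\rho)$. The inner minimum is an $f$-informativity in the sense of \citet{csiszar}, with the center restricted to $\gC$. With the KL divergence in place of $\Hub_\kappa$, it would be exactly $I(s;z)$.

\subsection{Implications for Pretraining Objectives}

The KL divergence favors skills that visit very rare states, even if they do so with small probability. With bounded rewards such visits have little effect on return, yet in Proposition~\ref{prop:examples}(a) they attract almost all of the MISL skill distribution. The Huber divergence grows only linearly in the density ratio, which removes this effect. Our results thus suggest using a divergence with linear tails, with its threshold set by the label budget.

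\subsection{Limitations of Analysis}

For finite $T$ our results hold up to the stated factors and are not identities. We have not optimized the constants. Proposition~\ref{prop:examples}(c) concerns our objective and does not exclude a different one that is tight up to a constant. Theorem~\ref{thm:main} uses independent states, that is, one label per episode. Full trajectories and adaptive exploration are covered by Theorem~\ref{thm:online}, at the price of squaring the budget. Finally, we assume known dynamics and place no limit on computation. The procedure in Lemma~\ref{lem:upper} comes from the minimax theorem, and we do not claim that either objective can be optimized in time polynomial in the size of the MDP.

\section{Conclusion}

We have extended the minimax theory of unsupervised initialization to agents that must learn the reward from data. A mutual information objective determines the regret of every initialization within a logarithm of the label budget. A center of the state marginal polytope competes with all online algorithms after a quadratic increase in that budget, and no smaller exponent suffices. Computing these initializations efficiently in large environments remains open.

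\appendix
\section{Proofs and Additional Analysis}

\subsection{Standard Tools}\label{app:tools}

We use the following known facts.
\begin{itemize}
\item \emph{Minimax theorem} \citep{sion}. Let $F(x,y)$ be convex and continuous in $x$, and concave and continuous in $y$, on convex sets of which one is compact. Then $\inf_x\sup_yF=\sup_y\inf_xF$.
\item \emph{Donsker--Varadhan inequality.} For bounded $\phi$, $\E_Q\phi-\log\E_Pe^\phi\le\kl QP$.
\item \emph{I-MMSE formula} \citep{gsv}. Let $b$ be a bounded random vector in a Euclidean space and $g$ an independent standard Gaussian. Let $\mathrm{mmse}(t)$ be the least mean squared error in estimating $b$ from $tb+g$. Then $\frac d{dt}I(b;tb+g)=t\,\mathrm{mmse}(t)$.
\item \emph{Cauchy laws.} Scales add when independent Cauchy variables are added. Two Cauchy laws of scale $u$ whose centers differ by $x$ have KL divergence $\log(1+x^2/(4u^2))$ \citep{cn} and total variation distance $\frac2\pi\arctan(|x|/(2u))$.
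\end{itemize}

Write $\mathrm{Aff}(P,P')=\int\sqrt{dP\,dP'}$. The next lemma is a coupling form of the bounds of \citet{ho}.

\begin{lemma}\label{lem:replica}
Let $z$ take finitely many values, and let $O\sim P_z$ given $z$.

(a) If $z'$ is drawn from the posterior given $O$, then $I(z;O)\ge I(z;z')-\E\log\mathrm{Aff}(P_z,P_{z'})$.

(b) For any joint law of $(z,z')$ and any laws $Q_{z'}$, \ $I(z;O)\le I(z;z')+\E\,\kl{P_z}{Q_{z'}}$.
\end{lemma}
\begin{proof}
(a) By Jensen's inequality, $\kl Q{P_z}+\kl Q{P_{z'}}\ge-2\log\mathrm{Aff}(P_z,P_{z'})$ for every $Q$. Let $Q$ be the law of $O$ given $(z,z')$, and average. By symmetry, both terms on the left have mean $I(O;z'\mid z)=I(z;O)-I(z;z')$.

(b) Draw $O$ independently of $z'$ given $z$. Then $I(z;O)\le I(z;z')+I(z;O\mid z')$, and the last term is at most $\E\,\kl{P_z}{Q_{z'}}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:info}}\label{app:info}

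\begin{proof}[Proof that $\Phi_T\le620\,J_T$]
Let $X$ be $T$-faint, let $z$ be an optimal skill for $X$, and let $p$ be the law of $z$. We must bound $\E\ip{f_z}X$. For each integer $j$ put $u_j=2^{-j}$ and $I_j=I(z;O_{u_j})$. Let $z_j$ be a posterior sample of the skill given $O_{u_j}$. Given $z$, the pairs $(O_{u_j},z_j)$ are drawn independently of each other and of $X$. Put $e_j=f_z-f_{z_j}$.

\emph{Step 1: posterior samples are close to the skill.} We have $1-\mathrm{Aff}\ge\mathrm{TV}^2/2$. For two Cauchy laws of scale $u$ at distance $|x|$, concavity of $\arctan$ therefore gives
\[
1-\mathrm{Aff}\ge\tfrac12\big(\tfrac2\pi\arctan\tfrac12\big)^2\min\{1,x^2/u^2\}\ge\tfrac1{25}\min\{1,x^2/u^2\}.
\]
The affinity is averaged over $s\sim\rho$ and is multiplicative over the $T$ observations. Using $-\log v\ge1-v$ in Lemma~\ref{lem:replica}(a), we obtain
\begin{equation}\label{eq:close}
\E\,\E_\rho\min\{1,e_j^2/u_j^2\}\le25\,I_j/T .
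\end{equation}

\emph{Step 2: a truncated chain.} Choose $j_0<j_1$ with $u_{j_0}\ge\max_{z,z'}\|f_z-f_{z'}\|_\infty$. Let $\Delta_j$ be $f_{z_{j+1}}-f_{z_j}=e_j-e_{j+1}$, clipped pointwise to $[-2u_j,2u_j]$. Define the remainder $w$ by
\[
f_z=f_{z_{j_0}}+\sum_{j=j_0}^{j_1-1}\Delta_j+w .
\]
Call level $j$ \emph{bad} at state $s$ if $|e_j(s)|>u_j$. Level $j_0$ is never bad, and no clipping occurs between consecutive levels that are not bad. If no level in $[j_0,j_1]$ is bad at $s$, then $|w(s)|=|e_{j_1}(s)|\le u_{j_1}$. If $k$ is the first bad level, then
\[
|w(s)|\le|e_{k-1}(s)|+\sum_{j\ge k-1}2u_j\le5u_{k-1}=10u_k .
\]
Since $X\in\gB$, Eq.~\ref{eq:close} gives
\[
\E\ip wX\le u_{j_1}+\frac{250}T\sum_ju_jI_j .
\]

\emph{Step 3: the links.} Pointwise, $|\Delta_j|\le2u_j\big(\min\{1,|e_j|/u_j\}+\min\{1,|e_{j+1}|/u_{j+1}\}\big)$. Hence $\E\|\Delta_j\|_\rho^2\le200\,u_j^2(I_j+I_{j+1})/T$. The link $\Delta_j$ is a function of $U=(z_j,z_{j+1})$, and $I(X;U)\le I_j+I_{j+1}$ by data processing and conditional independence. The Cauchy--Schwarz inequality and Lemma~\ref{lem:faint}(b) give
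\[
\E\ip{\Delta_j}X=\E\ip{\Delta_j}{\E[X\mid U]}\le20\,u_j(I_j+I_{j+1})/T .
\]
These terms sum to at most $\frac{60}T\sum_ju_jI_j$. In the same way, $\E\ip{f_{z_{j_0}}}X\le\max_z\|f_z\|_\rho\sqrt{2I_{j_0}/T}$. This tends to zero as $j_0\to-\infty$, by the formula for the Cauchy divergence. Letting also $j_1\to\infty$, we conclude that
\[
\E\,h(X)\le\frac{310}T\sum_ju_jI_j .
\]
Finally, $I(z;O_u)$ is nonincreasing in $u$, since a larger scale is obtained by adding independent noise. So $u_jI_j\le2\int_{u_j/2}^{u_j}I(z;O_u)\,du$, and summing over $j$ finishes the proof.
\end{proof}

\begin{proof}[Proof that $J_T\le11\,\Phi_T$]
Let $g$ have independent coordinates $g(s)\sim\mathcal N(0,1/\rho(s))$. It is a standard Gaussian for the inner product $\ip\cdot\cdot$. Fix $\varphi>\Phi_T(\rho)$.

\emph{Step 1: a decomposition of the skills.} We claim that there are vectors $a_z\in\R^{\gS}$ with
\begin{equation}\label{eq:split}
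\E\max_z\Big[\ip{a_z}g/\sqrt T+\E_\rho|f_z-a_z|\Big]\le\varphi .
\end{equation}
For a randomized rule that selects a skill $\zeta$ after seeing $g$, put $\pi_z=\Pr(\zeta=z)$ and $m_z=\E[\mathbf 1\{\zeta=z\}\,g]/\sqrt T$. The set $K$ of all such pairs $(\pi,m)$ is convex and compact, being a continuous linear image of the weak-$*$ compact set of rules. The left side of Eq.~\ref{eq:split} equals
\[
\max_{(\pi,m)\in K}\ \sum_z\big[\ip{a_z}{m_z}+\pi_z\,\E_\rho|f_z-a_z|\big].
\]
By the minimax theorem, we may take the infimum over $a$ inside the maximum. That infimum is $-\infty$ unless $|m_z(s)|\le\pi_z$ for all $z$ and $s$, in which case it is $\sum_z\ip{f_z}{m_z}$. In the latter case $X=\E[g\mid\zeta]/\sqrt T=m_\zeta/\pi_\zeta$ lies in $\gB$, and it is $T$-faint by Jensen's inequality. Thus $\sum_z\ip{f_z}{m_z}=\E\ip{f_\zeta}X\le\Phi_T(\rho)$, which proves the claim.

Put $b_z=\sqrt T\,a_z$. Fixing $z$ in Eq.~\ref{eq:split}, or dropping its second term, gives
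\[
\max_z\E_\rho|f_z-a_z|\le\varphi,\qquad\E\max_z\ip{b_z}g\le T\varphi .
\]

\emph{Step 2: the Gaussian part.} This step is the area argument of \citet{zadik}. Let $z\sim p$ be independent of $g$, with $p$ arbitrary, and put $M(t)=I(z;tb_z+g)$. Consider
\[
F(t)=\max_{z'}\Big[\ip{b_{z'}-b_z}g-\tfrac t2\|b_{z'}-b_z\|_\rho^2\Big],\qquad t\ge0 .
\]
This function is nonnegative and piecewise linear. Its slope is $-\frac12\|b_{\hat z}-b_z\|_\rho^2$, where $\hat z$ is a maximizer. The maximizers are those of $\ip{b_{z'}}{tb_z+g}-\frac t2\|b_{z'}\|_\rho^2$, so $b_{\hat z}$ is an estimator of $b_z$ from $tb_z+g$. Integrating the slope gives $\int_0^\infty\mathrm{mmse}(t)\,dt\le2\,\E F(0)\le2T\varphi$. By the I-MMSE formula and Tonelli's theorem,
\[
\int_0^\infty M(1/u)\,du=\int_0^\infty\frac{M(t)}{t^2}\,dt=\int_0^\infty\mathrm{mmse}(t)\,dt\le2T\varphi .
\]

\emph{Step 3: from Gaussian to Cauchy noise.} Fix $u$, and let $z'$ be a posterior sample given $b_z/u+g$. Two standard Gaussians whose means are at distance $d$ have affinity $e^{-d^2/8}$. So Lemma~\ref{lem:replica}(a) gives
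\[
I(z;z')+\frac T{8u^2}\,\E\|a_z-a_{z'}\|_\rho^2\le M(1/u).
\]
Apply Lemma~\ref{lem:replica}(b) to $O_u$ and this pair $(z,z')$. Take $Q_{z'}$ to be the law of the observations with $a_{z'}$ in place of $f_z$. We have
\[
\log\Big(1+\frac{(x+y)^2}{4u^2}\Big)\le\log\Big(1+\frac{x^2}{2u^2}\Big)+\frac{y^2}{2u^2}.
\]
With $x=f_z-a_z$ and $y=a_z-a_{z'}$, it follows that
\[
I(z;O_u)\le4M(1/u)+T\,\E\,\E_\rho\log\Big(1+\frac{(f_z-a_z)^2}{2u^2}\Big).
\]
Since $\int_0^\infty\log(1+c^2/u^2)\,du=\pi|c|$, the integral of the right side is at most $(8+\pi/\sqrt2)T\varphi\le11T\varphi$. Now take the supremum over $p$ and let $\varphi\downarrow\Phi_T(\rho)$.
\end{proof}

\subsection{Recovering the Idealized Theorem}\label{app:limit}

Let $\rho$ have full support. A $T$-faint reward has variance at most $1/T$ in each unit direction, so $\E\|X\|_\rho^2\le|\gS|/T$. Therefore
\[
J_T(\rho)\le11\,\Phi_T(\rho)\le11\max_z\|f_z\|_\rho\sqrt{|\gS|/T}\longrightarrow0 .
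\]
Next, whenever $\beta>0$ and $\beta\log(1/\min_s\rho(s))\le1$,
\[
\max_z\kl{q_z}\rho-e^{-1/\beta}\le\Ideal_\beta(\rho)/\beta\le\max_z\kl{q_z}\rho .
\]
For the upper bound, respond to each reward with an optimal skill. For the lower bound, fix $z$ and take $r=\max\{\beta\log f_z,-1\}\in\gB$. Then $h(r)\ge\beta\,\kl{q_z}\rho$, and by the Donsker--Varadhan inequality every $q$ satisfies
\[
q\cdot r-\beta\,\kl q\rho\le\beta\log\E_\rho e^{r/\beta}\le\beta e^{-1/\beta}.
\]
This reward is a clipped version of the one used by \citet{esl}. Theorem~\ref{thm:main} now yields
\[
\lim_{\beta\to0}\ \lim_{T\to\infty}\ \Cost_{T,\beta}(\rho)/\beta=\max_z\kl{q_z}\rho .
\]
By the redundancy--capacity theorem \citep[Theorem~13.1.1]{ct}, the right side is minimized at $\rho_{\mathrm{MI}}$, where it equals $\max_{p(z)}I(s;z)$.

\subsection{Example Where the MISL Initialization Fails}\label{app:misl}

\begin{proof}[Proof of Proposition~\ref{prop:examples}(a)]
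The MDP has a start state and absorbing states $a,b,c_1,\dots,c_M$. Action $0$ leads to $b$. Action $i\in\{1,\dots,M\}$ leads to $c_i$ with probability $\delta=1/(2\sqrt T)$ and to $a$ otherwise. We identify each skill with its first action. Every $q_i$ puts mass $1/2$ on the start state.

If skill $0$ has probability $w$, then
\[
I(s;z)=\tfrac12\big[-w\log w-(1-w)\log(1-w)+(1-w)\,\delta\,H(z\mid z\ne0)\big].
\]
The maximum has $H(z\mid z\neq0)=\log M$ and $w=1/(1+M^\delta)$. Choose $M$ so large that $T\rho_{\mathrm{MI}}(b)=Tw/2\le1/5$. Consider the two rewards $\pm\mathbf 1\{s=b\}$. Datasets that avoid $b$ have total probability at least $4/5$, and each is equally likely under both rewards. The two regrets of any output add up to $1/2$. Hence $R_T(\rho_{\mathrm{MI}})\ge1/5$.

Now take $\rho=(q_0+q_1)/2$, so that $|q_0-q_1|\le2\rho$. From $t$ labels, importance weighting estimates $(q_0-q_1)\cdot r$ with mean absolute error at most $2/\sqrt t$. Choose between skills $0$ and $1$ by the sign of the estimate. A wrong choice loses at most the estimation error, and no skill $i\ge2$ beats skill $1$ by more than $\delta$. The regret is at most $2/\sqrt t+\delta\le3/\sqrt t$.
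\end{proof}

\subsection{Example Where Exploration Saves a Square}\label{app:square}

\begin{proof}[Proof of Proposition~\ref{prop:examples}(b)]
Let $k\ge8$ and $\eta=1/\log k\le1/2$. Besides the start state there are absorbing states $c$ and $(i,j,\pm1)$ for $i,j\le k$. We call $i$ the \emph{block} of such a state. For $\sigma\in\{\pm1\}^k$, action $(i,\sigma)$ leads to $(i,j,\sigma_j)$ with $j$ uniform. For each absorbing state $s$ there is also a \emph{probe} action, which leads to $s$ with probability $\eta$ and to $c$ otherwise. The \emph{value} of an action is the mean reward of the state it leads to. Regret is half the gap in value.

Every $\rho$ gives mass at most $1/k$ to some block $i$. Let $r(i,j,\pm1)=\pm\sigma_j$ for a uniformly random $\sigma$, and let $r=-1$ elsewhere. The best value is $1$. Probes and actions in other blocks have value at most $0$. The posterior mean value of an action in block $i$ is at most the fraction of indices $j$ for which a state $(i,j,\pm1)$ was sampled. This fraction has mean at most $T/k^2\le1/2$. So the Bayes regret is at least $1/4$.

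An online agent obtains a label at any chosen absorbing state with probability at least $\eta/2$ per episode. So $O(\eta^{-3}\log k)$ episodes estimate its reward within $\eta$, with failure probability at most $k^{-3}$. The best value in block $i$ is $\frac1k\sum_j\max\{r(i,j,1),r(i,j,-1)\}$. By Hoeffding's inequality, probing $O(\eta^{-2}\log k)$ random pairs in each block estimates all these values within $2\eta$, with probability $1-o(1)$. The agent then estimates $r(c)$ and all $2k$ rewards in the block with the largest estimate. It outputs the greedy action in that block or the probe of $c$, whichever looks better. No probe has value above $r(c)+2\eta$, so the expected regret is $O(\eta)+o(1)$. The number of episodes is $O(k\eta^{-5}\log^2k)=O(k\log^7k)$.
\end{proof}

\subsection{Example Where the Logarithm Is Needed}\label{app:log}

This example uses the fact that the norm of a signal can be estimated from fewer samples than the signal itself; see \citet{kv}.

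\begin{proof}[Proof of Proposition~\ref{prop:examples}(c)]
Let $m\ge2$, put $d_j=m^{4j+2}$ for $1\le j\le m$, and let $T=4d_m^2$. Then $m$ is of order $\log T/\log\log T$. Below, $C$ denotes a universal constant and $|\cdot|$ is the Euclidean norm.

A \emph{path} is a tuple $z=(\sigma_1,\dots,\sigma_m)$ with $\sigma_j\in\{\pm1\}^{d_j}$. Its \emph{node} at level $j$ is $\nu_j=(\sigma_1,\dots,\sigma_{j-1})$. A state assigns a vector $x_\nu\in\{\pm1\}^{d_j}$ to every node $\nu$ of every level $j$. Let $\rho$ be uniform on states, so that the coordinates of all the $x_\nu$ are independent signs. The initial distribution is $\rho$. The actions are the paths, and action $z$ draws the next state with density $1+\frac1m\sum_j\sigma_j\cdot x_{\nu_j}/d_j$ relative to $\rho$. Then $\gC$ is the convex hull of the distributions with densities
\[
f_z=1+\frac1{2m}\sum_{j}\frac{\sigma_j\cdot x_{\nu_j}}{d_j}.
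\]
Averaging over paths shows that $\rho\in\gC$. Since $\gC$ is not a single point, $R_T(\rho)>0$ by Lemma~\ref{lem:two}.

\emph{Step 1: $J_T(\rho)\ge1/(1240\sqrt T)$.} Give every node an independent uniform sign vector $\sigma_\nu$, and follow these vectors from the root to obtain a path $z$. Put
\[
X=\frac1{\sqrt T}\,\E\Big[\sum_\nu\sigma_\nu\cdot x_\nu\ \Big|\ z\Big]=\frac1{\sqrt T}\sum_j\sigma_j\cdot x_{\nu_j}.
\]
Then $\|X\|_\infty\le2d_m/\sqrt T=1$. By Jensen's inequality, the bound $\cosh v\le e^{v^2/2}$ and Bessel's inequality, $X$ is $T$-faint. Since $\ip{f_z}X=1/(2\sqrt T)$, Lemma~\ref{lem:info} gives the claim.

\emph{Step 2: $R_T(\rho)=O(1/(m\sqrt T))$.} Fix $r\in\gB$ and put $\theta_\nu=\sqrt T\,\E_\rho[r\,x_\nu]$. Bessel's inequality gives $\sum_\nu|\theta_\nu|^2\le T$. The return of path $z$ is $\E_\rho r+V(z)/(2m\sqrt T)$, where
\[
V(z)=\sum_j\sigma_j\cdot\theta_{\nu_j}/d_j,\qquad|V(z)|\le\sqrt T .
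\]
It therefore suffices to estimate all $V(z)$ within $O(1)$, with probability at least $1-1/T$.

Averaging $\sqrt T\,y_i\,x_\nu(s_i)$ over each half of the data gives independent unbiased estimates $\hat\theta=\theta+e$ and $\hat\theta'=\theta+e'$. For a fixed unit vector $w$, the variable $y_i\,w\cdot x(s_i)$ has sub-Gaussian norm $O(1)$, because $|y_i|=1$ and $x$ consists of independent signs. Hence so do $w\cdot e$ and $w\cdot e'$ \citep[Section~2.6]{vershynin}. Level $j$ has $\exp(O(d_j/m^4))$ nodes, and $\log T=O(d_j/m^4)$. By a union bound, with probability at least $1-1/T$, every node $\nu=(\sigma_1,\dots,\sigma_{j-1})$ of every level $j$ satisfies:
\begin{enumerate}
\item[(i)] $|e_\nu|\le C\sqrt{d_j}$;
\item[(ii)] $\big|\hat\theta_\nu\cdot\hat\theta'_\nu-|\theta_\nu|^2\big|\le C\big(|\theta_\nu|+\sqrt{d_j}\big)\sqrt{d_j}/m^2$;
\item[(iii)] if $|\theta_\nu|\ge1$, then $\big|\sum_{i<j}\sigma_i\cdot e_{\nu_i}/d_i\big|\le C$.
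\end{enumerate}
For (i), use a $\frac12$-net of the unit sphere with at most $5^{d_j}$ points. For (ii), bound $\theta_\nu\cdot(e_\nu+e'_\nu)$ directly, and bound $e_\nu\cdot e_\nu'$ conditionally on $e$ using (i). For (iii), there are at most $T$ such nodes, they do not depend on the data, and each sum has sub-Gaussian norm $O(d_1^{-1/2})$.

\emph{Flag} a node of level $j$ if $\hat\theta_\nu\cdot\hat\theta'_\nu\ge(2+2C)d_j/m^2$. By (ii), a flagged node has $|\theta_\nu|\ge1$, and an unflagged node has $|\theta_\nu|=O(\sqrt{d_j}/m)$. Given a path, let $j$ be its deepest flagged level, or $j=1$ if there is none. Estimate $V(z)$ by $\sum_{i\le j}\sigma_i\cdot\hat\theta_{\nu_i}/d_i$. The levels before $j$ contribute error at most $C$ by (iii), and level $j$ contributes at most $C$ by (i). Each later level contributes $O(1/m)$. The total error is $O(1)$.

The two steps show that $J_T(\rho)/R_T(\rho)$ is at least a constant multiple of $m$.
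\end{proof}

\end{document}
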